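# ŁOJASIEWICZ EXPONENT BOUNDS FOR DEEP SIGMOID NETWORKS WITH BIASES AND THE SAMPLE SIZE OF LOSSLESS COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for compressing a network by weighted regularization depend on the Łojasiewicz exponent $\nu$ of the risk, which is left unspecified. We determine its worst-case order for networks of $S$ gates, each an arithmetic operation or a sigmoid or tanh neuron with its own bias. Suppose the network can represent the target and the input has a density with all moments finite. We prove that the expected square loss satisfies the Łojasiewicz gradient inequality and error bound with $\nu=(12S^2)^{6S+1}$ near every global minimum, however degenerate. An example with products and shared weights shows that the order $S^{\Theta(S)}$ is exact. For fully connected tanh networks we prove the lower bound $2^{\Omega(S)}$.

We apply this to fully connected networks of any depth with bounded parameters, Gaussian inputs and Gaussian noise. For a target with $s$ nonzero weights and parameter margin $\Delta$, the global minimizer of a weighted criterion finds a lossless pruning from $C\Delta^{-s^{O(s)}}$ samples. In the worst case every method needs $c\Delta^{-2^{\Omega(s)}}$ samples. Analogous bounds hold for low-rank compression. The exponents are explicit, but the leading constants in the upper bounds are not.

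## 1 INTRODUCTION

A network can be compressed when it has redundant parameters. The same redundancy makes its risk degenerate: the global minima are not isolated and the Hessian is singular. A theory of compression must therefore say how close a network with small risk is to one that fits exactly.

Anonymous (n.d.), following Dinh & Ho (2020), answers with the Łojasiewicz inequality
$$f(\theta)\ge c\,\operatorname{dist}(\theta,\mathcal H^*)^{\nu},$$
where $f$ is the excess risk and $\mathcal H^*$ is its zero set. That work studies weighted $L_1$ and nuclear norm penalties for one hidden layer and leaves deeper networks open. The exponent $\nu$ enters its rates, its penalty weights and its regularization coefficients, but no value is given. The stronger gradient inequality $|\nabla f|\ge cf^{1-1/\nu}$ has the same role in convergence rates for training.

We ask how large $\nu$ can be for a deep network. Bounds for polynomials do not apply directly, because the risk is an integral of transcendental functions. Our proof restricts the problem to an analytic curve of parameters. Along such a curve, the residual and its parameter derivatives are controlled by a few input derivatives at one well-chosen input. At that input, the neuron outputs can replace the biases as coordinates, and those derivatives become polynomials of low degree. One polynomial in $O(S)$ variables then controls the exponent.

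The bound $S^{O(S)}$ may look wasteful, since $S$ multiplications produce degree at most $2^S$. It is nevertheless attained. An identity that must hold for all inputs can impose $k$ equations of degree $k$ using only $O(k)$ gates.

**Organizations.** Section 2 reviews earlier work. Sections 3 and 4 define the networks and the questions, and Section 5 gives the estimators. Section 6 states the results, which are proved in the appendix.

**Contributions.** For sigmoid and tanh networks with free biases and a representable target:

- We prove the gradient inequality and the error bound with $\nu=S^{O(S)}$ at all global minima of the expected risk. They also hold almost surely for the noiseless empirical risk when there are more samples than parameters.
- We prove a matching lower bound $S^{\Omega(S)}$ using products and shared weights, and the lower bound $2\cdot3^L$ for fully connected tanh networks of width two and depth $L$.
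- For bounded fully connected networks with Gaussian data, we give explicit tuning for the two-stage weighted method at any depth.
- In the same setting, we show that the worst-case sample exponent of lossless pruning is $\exp(s^{1+o(1)})$, where $s$ is the size of the compressed network.

## 2 RELATED WORK

**Weighted regularization.** Weights built from a first estimate go back to Zou (2006) and Candès et al. (2008). Dinh & Ho (2020) use them to select the inputs of deep analytic networks, and Anonymous (n.d.) uses them to recover sparsity and rank. Both analyses involve an unknown $\nu$. Our second estimator combines the transformed $L_1$ penalty (see Ma et al., 2019) with a coefficient of the type used by Schwarz (1978). The new part of our statistical results is the exponent.

**Exponents of network losses.** A nonsingular Hessian gives $\nu=2$. This is known for irreducible shallow sigmoid networks (Fukumizu, 1996), for shallow networks with weights of full column rank (Zhong et al., 2017), and for regular deep tanh networks (Grohs & Trödler, 2026). These hypotheses exclude redundant neurons. Vlačić & Bölcskei (2021) determine when two tanh networks compute the same function, without a stability estimate. At degenerate minima, exponents have been computed for matrix factorization and linear networks (Josz & Ouyang, 2026; Elhishi et al., 2026).

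**Effective Łojasiewicz inequalities.** D'Acunto & Kurdyka (2005) treat polynomials, and their theorem is our main external tool. Gabrielov (1995) treats Pfaffian functions, and Binyamini & Novikov (2015) treat Noetherian functions. These two classes contain empirical risks, but the description needs one function for every neuron and every sample. Gabrielov's bound is exponential in the square of that number. Our exponent does not depend on the sample size and also covers the expected risk.

## 3 RESEARCH MODEL

**Definition 3.1.** A *network of size $S$* is a sequence of gates $z_1,\dots,z_S$. An *operand* of gate $v$ is a real constant, a coordinate of the input $x\in\mathbb R^d$, a weight $w_i$, or an earlier gate. Each gate is one of the following.

- An *arithmetic gate* $z_v=o+o'$, $o-o'$ or $oo'$, where $o,o'$ are operands.
- A *neuron* $z_v=\phi(o+b_v)$, where $o$ is an operand, $\phi$ is the logistic sigmoid or tanh, and the bias $b_v$ is a parameter used nowhere else.

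The parameter is $\theta=(w,b)\in\mathbb R^P$ and the output is $h(\theta;x)=z_S$. Unused parameters are discarded, so $P\le2S$.

Weights may be shared or frozen, and skip connections and multiplicative gating are allowed. Fix a target parameter $\theta^*$ and put
$$r(\theta)=h(\theta;\cdot)-h(\theta^*;\cdot),\qquad \mathcal H^*=\{\theta:r(\theta)\equiv0\},\qquad f_\mu(\theta)=\tfrac12\|r(\theta)\|_\mu^2 .$$
Here $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. A probability measure $\mu$ is *admissible* if it has a density and finite moments of all orders. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ on the unit ball of $\mathbb R^d$, and $|\cdot|$ for Euclidean norms.

The statistical results use a more specific model.

**Assumption 3.1.** The network is fully connected, with $L\ge1$ hidden layers and scalar output:
$$h(\theta;x)=W_{L+1}\phi(\cdots\phi(W_1x+b_1)\cdots)+b_{L+1}.$$
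All widths, including $d$, are at most $K$, and $\theta^*\in\Theta=\{|\theta|\le R\}$. We observe $N$ independent samples $y_i=h(\theta^*;x_i)+\xi_i$, with $x_i\sim\mathcal N(0,I)$ and independent noise $\xi_i\sim\mathcal N(0,\tau^2)$.

In this model we write $f=f_{\mathcal N(0,I)}$ and $f_N(\theta)=\frac1{2N}\sum_i(h(\theta;x_i)-y_i)^2$.

## 4 PROBLEM FORMULATION

**The exponent.** We seek $\nu$ such that, for every compact $\mathcal K\subset\mathbb R^P$, there are $c,f_0>0$ with
$$|\nabla f_\mu(\theta)|\ge c\,f_\mu(\theta)^{1-1/\nu}\qquad(\theta\in\mathcal K,\ f_\mu(\theta)\le f_0),\tag{1}$$
$$f_\mu(\theta)\ge c\,\operatorname{dist}(\theta,\mathcal H^*)^\nu\qquad(\theta\in\mathcal K).\tag{2}$$

**Lossless compression.** Under Assumption 3.1 we treat two cases together. In the *sparse case*, the magnitudes $\sigma_i(\theta)$ are the absolute values of the entries of $W_1,\dots,W_{L+1}$. In the *low-rank case*, they are the singular values of these matrices, in decreasing order within each layer. There are at most $P$ magnitudes, and each is 1-Lipschitz in $\theta$.

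The *pattern* $p(\theta)=\{i:\sigma_i(\theta)\ne0\}$ records the support or the layer ranks. Put
$$s=|p(\theta^*)|,\qquad\mathcal M_p=\{\theta:p(\theta)\subset p\},\qquad\Theta^+=\{|\theta|\le R+1\}.$$
A pattern $p$ is *lossless* if some parameter in $\mathcal M_p\cap\Theta^+$ computes the target exactly, and *lossy* otherwise. The goal is to output a lossless pattern with $|p|\le s$.

A uniform guarantee needs a margin, as the lasso needs a lower bound on its nonzero coefficients. Let $\mathcal L$ be the set of all $\theta$ whose function is computed by some parameter in $\mathcal M_p\cap\Theta^+$ with $p$ lossy and $|p|\le s$. The *margin* is
$$\Delta(\theta^*)=\min\{1,\operatorname{dist}(\theta^*,\mathcal L)\}.$$
It is always positive, since $\mathcal L$ is closed by compactness of $\Theta^+$ and does not contain $\theta^*$.

## 5 ALGORITHM DESIGN

Algorithm 1 is the two-stage method of Anonymous (n.d.), run over $\Theta$ with explicit coefficients. Algorithm 2 reads the penalty weights from the current parameter and needs no exponent. Both ask for global minimizers, and we make no claim about running time. Define
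$$\nu_S=(12S^2)^{6S+1}.$$

**Algorithm 1 (weights from a trained network).** Let $S$ be the size of the network, $a_N=N^{-1/(2\nu_S)}$ and $\gamma_N=\sqrt{a_N}$.

1. Compute $\widehat\theta\in\arg\min_\Theta f_N$.
2. Output
$$\widetilde\theta\in\arg\min_{\theta\in\Theta}\ f_N(\theta)+|\theta-\widehat\theta|^2+\gamma_N\sum_i\frac{\sigma_i(\theta)}{\sigma_i(\widehat\theta)+a_N}.$$

**Algorithm 2 (weights from the current parameter).** Output
$$\widetilde\theta\in\arg\min_{\theta\in\Theta}\ f_N(\theta)+\frac{(\log N)^2}{N}\sum_i\frac{\sigma_i(\theta)}{\sigma_i(\theta)+N^{-3}}.$$

## 6 THE THEORETICAL RESULTS

### 6.1 The worst-case exponent

The key lemma says that the linearized network can remove almost all of the residual by a short step.

**Lemma 6.1 (Short linearized step).** *Consider a network of size $S$, a point $\theta_0\in\mathcal H^*$ and $\varepsilon>0$. There is $C$ such that every $\theta$ near $\theta_0$ admits $\eta\in\mathbb R^P$ with*
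$$|\eta|\le C\|r(\theta)\|^{2/\nu_S},\qquad\|\eta\cdot\nabla r(\theta)-r(\theta)\|\le\varepsilon\|r(\theta)\|.$$

*Proof.* A failure along a curve would violate the gradient inequality for a polynomial of degree at most $4S^2$ in at most $6S+1$ variables. See Appendix A.2.

**Theorem 6.1 (Upper bound).** *Fix any network of size $S$ and any $\theta^*$. Then (1) and (2) hold with $\nu=\nu_S$:*

*(a) for every admissible $\mu$;*

*(b) almost surely, when $\mu$ is the empirical measure of $N>P$ independent samples from a density.*

*The constants $c,f_0$ may depend on the network, $\theta^*$, $\mu$ and $\mathcal K$.*

*Proof.* A comparison of norms transfers Lemma 6.1 to $L^2(\mu)$. See Appendix A.3.

**Remark 6.1.** Suppose the gradient flow of $f_\mu$ converges to $\theta_\infty\in\mathcal H^*$. Integrating (1) gives $f_\mu(\theta(t))=O(t^{-\nu_S/(\nu_S-2)})$ and bounds the remaining path length by $Cf_\mu^{1/\nu_S}$. Hence $|\theta(t)-\theta_\infty|=O(t^{-1/(\nu_S-2)})$.

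**Theorem 6.2 (Lower bounds).** *Let $d=1$, let $\mu$ be admissible, and let the target be the zero function.*

*(a) For every $k\ge2$ there is a network of at most $10k$ arithmetic gates, with shared weights, for which each of (1) and (2) requires $\nu\ge4k^k$.*

*(b) For the fully connected tanh network with $L$ hidden layers of width two, each of (1) and (2) requires $\nu\ge2\cdot3^L$.*

*Proof.* We give explicit curves on which the risk is very small compared with the distance to $\mathcal H^*$. See Appendix A.4.

Theorems 6.1 and 6.2(a) show that **the worst-case exponent over networks of size $S$ is $S^{\Theta(S)}$**. Over fully connected tanh networks it lies between $2^{\Omega(S)}$ and $2^{O(S\log S)}$.

### 6.2 Sparse and low-rank recovery in deep networks

**Theorem 6.3 (The two-stage method).** *Under Assumption 3.1, run Algorithm 1 and let $\theta^\circ$ be a point of $\mathcal H^*$ nearest to $\widehat\theta$. Put $\delta_N=(1+\sqrt P)N^{-1/(8\nu_S)}$. For all large $N$, with probability at least $1-1/N$,*
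$$|\widetilde\theta-\theta^\circ|\le\delta_N,\qquad\{i:\sigma_i(\theta^\circ)>\delta_N\}\subset p(\widetilde\theta)\subset p(\theta^\circ).$$

The nearest minimizer $\theta^\circ$ may itself be dense. The next theorem compares the output directly with the target.

**Theorem 6.4 (Sufficient sample size).** *Under Assumption 3.1, let $\nu=\nu_{6s+3}$ in the sparse case and $\nu=\nu_{10Ks+3}$ in the low-rank case. There are $C,N_0$, depending only on the architecture, $R$ and $\tau$, with the following property. If*
$$N\ge N_0\qquad\text{and}\qquad\frac N{(\log N)^2}\ge C\,\Delta(\theta^*)^{-\nu},$$
*then with probability at least $1-1/N$ the output of Algorithm 2 has a lossless pattern of size at most $s$.*

**Theorem 6.5 (Necessary sample size).** *Under Assumption 3.1, take $d=1$, tanh neurons, hidden widths two, $R\ge3\sqrt L$ and $\tau>0$. Let $0<\Delta\le1/4$. Suppose that, for every $\theta^*\in\Theta$ of margin at least $\Delta$, an estimator outputs a lossless pattern of size at most $|p(\theta^*)|$ with probability at least $2/3$. Then, in both the sparse and the low-rank case,*
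$$N\ge\frac{4\tau^2}9\max\left\{4^{3^{L-1}},\ c_L\,\Delta^{-2\cdot3^L}\right\},$$
*where $c_L>0$ depends only on $L$.*

*Proof.* Theorems 6.3–6.5 are proved in Appendix A.5.

**Remark 6.2.** The network in Theorem 6.5 has $4L$ weights. So the worst-case exponent of $1/\Delta$ for pruning to at most $s$ weights lies between $2^{\Omega(s)}$ and $s^{O(s)}$. The upper exponent does not depend on the size of the network being trained. Even at margin $1/4$, the required sample size can be doubly exponential in the depth.

## 7 CONCLUSION

At exact fits, the worst-case Łojasiewicz exponent of the networks in Definition 3.1 is $S^{\Theta(S)}$. This gives weighted regularization explicit tuning and explicit sample exponents at every depth. For fully connected networks, a logarithmic factor remains between our bounds on $\log\nu$. The proof needs a free bias at every neuron and a first-order differential equation for the activation. It therefore does not directly cover GELU, SiLU or bias-free networks, including the shallow model of Anonymous (n.d.). Making the leading constants explicit is also open.

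## REFERENCES

Anonymous. Weighted regularization method for efficient neural network compression. Manuscript under review, n.d.

M. F. Atiyah. Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics*, 1970.

G. Binyamini and D. Novikov. Multiplicities of Noetherian deformations. *Geometric and Functional Analysis*, 2015.

A. Bostan and P. Dumas. Wronskians and linear independence. *American Mathematical Monthly*, 2010.

P. Bürgisser, M. Karpinski, and T. Lickteig. On randomized semialgebraic test complexity. *Journal of Complexity*, 1993.

E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 2008.

D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici*, 87:51–61, 2005.

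V. Dinh and L. S. T. Ho. Consistent feature selection for analytic deep neural networks. In *Advances in Neural Information Processing Systems*, 2020.

A. Elhishi, C. Roux, and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 1996.

A. Gabrielov. Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality. *Selecta Mathematica*, 1995.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

C. Josz and W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 1999.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.

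R. Ma, J. Miao, L. Niu, and P. Zhang. Transformed $\ell_1$ regularization for learning sparse deep neural networks. *Neural Networks*, 2019.

G. Schwarz. Estimating the dimension of a model. *Annals of Statistics*, 1978.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 2021.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. In *International Conference on Machine Learning*, 2017.

H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 2006.

## A APPENDIX

### A.1 Preliminary

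Analytic always means real analytic. We use four published results.

**(F1) Polynomial gradient inequality** (D'Acunto & Kurdyka, 2005). Let $G$ be a real polynomial of degree at most $D$ in $M$ variables, where $D\ge2$, and let $G(\zeta_0)=0$. If $B\ge D(3D-3)^{M-1}$, then $|\nabla G|\ge c|G|^{1-1/B}$ near $\zeta_0$, for some $c>0$. This is trivial when $\nabla G(\zeta_0)\ne0$.

**(F2) Curve selection** (Łojasiewicz, 1965). Let $\mathcal S$ be defined by finitely many analytic inequalities, and let $\zeta_0$ lie in its closure. There is a curve $\zeta(t)$, analytic near $t=0$, with $\zeta(0)=\zeta_0$ and $\zeta(t)\in\mathcal S$ for small $t>0$.

**(F3) Hironaka's resolution of singularities** (see Atiyah, 1970). Let $E\not\equiv0$ be analytic on $\mathbb R^n$. Every compact set is covered by finitely many images $\Phi([-1,1]^n)$ with the following property. The map $\Phi$ is analytic on a larger open cube, and on that cube $E\circ\Phi$ is a monomial times a nowhere zero analytic function.

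**(F4) Identifiability** (Vlačić & Bölcskei, 2021). Call a layered tanh network *regular* if every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight, and no two neurons of a layer have the same incoming weights and bias up to a common sign. A network without hidden neurons is regular. Two regular networks that compute the same function differ only by permutations and sign changes of neurons.

Fact (F4) is used only for Theorems 6.2(b) and 6.5.

The first lemma shows that a moving space of analytic functions can be read off from a few derivatives at one point, even as its generators become dependent. Its second step is the classical generalized Wronskian criterion (see Bostan & Dumas, 2010).

**Lemma A.1.** *Let $g_0,\dots,g_P$ be analytic on $I\times\mathbb R^d$ and not all zero, where $I$ is an open interval around $0$. After shrinking $I$, there are $m\le P+1$ analytic functions $e_1,\dots,e_m$ on $I\times\mathbb R^d$, a point $x_0$, and multi-indices $\alpha_1,\dots,\alpha_m$ of order at most $P$, such that:*

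*(i) the $e_j(t,\cdot)$ and the $g_i(t,\cdot)$ have the same span for every $t\ne0$;*

*(ii) the matrix $(\partial_x^{\alpha_i}e_j(t,x_0))_{i,j}$ is invertible for every $t\in I$.*

*Proof.* **Step 1.** Start with a maximal subfamily $e_1,\dots,e_m$ of the $g_i$ that is linearly independent over the field of meromorphic germs in $t$ at $0$. It satisfies (i) on a small interval.

The Gram determinant $\Gamma(t)=\det(\langle e_i(t,\cdot),e_j(t,\cdot)\rangle)$ is analytic. It is not identically zero. Otherwise a meromorphic kernel vector would give a nontrivial combination of the $e_j$ vanishing on the unit ball, and hence on $\mathbb R^d$.

If $\Gamma(0)=0$, there is a real relation $\sum_jc_je_j(0,\cdot)=0$, say with $c_1=1$. Replace $e_1$ by the analytic function $t^{-1}\sum_jc_je_j$. This preserves (i) and divides $\Gamma$ by $t^2$. After finitely many replacements $\Gamma(0)\ne0$, so the functions $e_j(0,\cdot)$ are linearly independent.

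**Step 2.** Let $e(x)=(e_j(0,x))_{j\le m}$. Let $U_k$ be the span of the vectors $\partial^\alpha e$ with $|\alpha|\le k$, over the fraction field of the analytic functions on $\mathbb R^d$. We have $\dim U_0=1$. If $U_k=U_{k+1}$, then $U_k$ is closed under differentiation. Hence $U_{m-1}$ contains every derivative of $e$.

Suppose $\dim U_{m-1}<m$. Then every determinant formed from $m$ derivatives of $e$ vanishes identically. The real vectors $\partial^\alpha e(0)$ are therefore all orthogonal to some $c\ne0$. By analyticity $c\cdot e\equiv0$, which contradicts Step 1.

So some $m$ derivatives of order at most $m-1$ have a nonzero determinant at some point $x_0$. Continuity in $t$ gives (ii). ∎

The second lemma compares norms. It uses the factorization of Watanabe (2009) and a dimension count as in Sontag (2002).

**Lemma A.2.** *Let $g(\omega,x)$ be analytic on $\mathbb R^n\times\mathbb R^d$. Suppose $g$ and each of its $\omega$-derivatives are bounded by polynomials in $|x|$, locally uniformly in $\omega$. For $\omega$ in any fixed compact set:*

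*(i) $\|g(\omega,\cdot)\|_\mu\le C\|g(\omega,\cdot)\|$ whenever $\mu$ has finite moments of all orders;*

*(ii) $\|g(\omega,\cdot)\|_\mu\ge c\|g(\omega,\cdot)\|$ whenever $\mu$ is admissible, and almost surely when $\mu$ is the empirical measure of $N>n$ independent samples from a density.*

*Proof.* We may assume $g\not\equiv0$. Apply (F3) to the analytic function $E(\omega)=\|g(\omega,\cdot)\|^2$, and fix one of the maps $\Phi$.

Let $k_i$ be the order to which $g(\Phi(u),x)$ vanishes on the hyperplane $u_i=0$. Then
$$g(\Phi(u),x)=u^k\rho(u,x)$$
with $\rho$ analytic, and $\|\rho(u,\cdot)\|^2$ does not vanish identically on any coordinate hyperplane. Since $E\circ\Phi=u^{2k}\|\rho(u,\cdot)\|^2$, the monomial in (F3) must be $u^{2k}$. Thus $\|\rho(u,\cdot)\|>0$ for every $u$.

By Taylor's formula, for $u\in[-1,1]^n$,
$$|\rho(u,x)|\le\sup_{u'\in[-1,1]^n}\left|\partial_{u'}^k\,g(\Phi(u'),x)\right|.$$
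The right side is bounded by a polynomial in $|x|$. So $u\mapsto\|\rho(u,\cdot)\|_\mu/\|\rho(u,\cdot)\|$ is continuous on the compact cube, which proves (i). For (ii) it suffices to show that this ratio has no zero.

For each $u$, the function $\rho(u,\cdot)$ is analytic and nonzero. Its zero set therefore has dimension at most $d-1$ and Lebesgue measure zero. This settles the admissible case.

In the empirical case, consider the set
$$\{(u,x_1,\dots,x_N):u\in[-1,1]^n,\ \rho(u,x_1)=\dots=\rho(u,x_N)=0\}.$$
It is a countable union of compact semianalytic sets of dimension at most $n+N(d-1)<Nd$. Its projection to $(\mathbb R^d)^N$ has measure zero, so almost every sample avoids it. ∎

### A.2 The proof of Lemma 6.1

Let $B=\nu_S/2$, which is an integer. Let $V(\theta)$ be the span of $r(\theta)$ and its $P$ parameter derivatives. For $c\in\mathbb R^{P+1}$ put
$$g(\theta,c)=c_0r(\theta)+\sum_{i=1}^Pc_i\,\partial_{\theta_i}r(\theta).$$
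We write $\langle g,\nabla r\rangle$ for the vector with entries $\langle g,\partial_{\theta_i}r\rangle$.

**Step 1. A failure occurs along a curve.** Suppose the lemma is false. Then there are $\theta_n\to\theta_0$ at which no $\eta$ works with $C=n$. At $\theta_n$, the function $r$ lies outside the compact convex set
$$\{\eta\cdot\nabla r+v:\ |\eta|\le n\|r\|^{1/B},\ v\in V(\theta_n),\ \|v\|\le\varepsilon\|r\|\}.$$
Separation in $V(\theta_n)$ gives $g=g(\theta_n,c^{(n)})$, with $|c^{(n)}|=1$, such that
$$\langle g,r\rangle>n\|r\|^{1/B}|\langle g,\nabla r\rangle|+\varepsilon\|r\|\|g\|.$$
Hence $(\theta_n,c^{(n)},1/n)$ belongs to the set of triples $(\theta,c,\kappa)$ satisfying
$$\kappa>0,\qquad\langle g,r\rangle^2>\varepsilon^2\|r\|^2\|g\|^2,\qquad\kappa^{2B}\langle g,r\rangle^{2B}>\|r\|^2|\langle g,\nabla r\rangle|^{2B}.\tag{3}$$
These inequalities are analytic, because the inner products integrate analytic functions over a compact ball. Pass to a subsequence on which $c^{(n)}$ converges. By (F2), there is an analytic curve $(\theta(t),c(t),\kappa(t))$ that satisfies (3) for small $t>0$, with $\theta(0)=\theta_0$ and $\kappa(0)=0$.

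By (3), neither $r$ nor $g$ is the zero function for small $t>0$. Write $r=t^a\tilde r$ and $g=t^{a'}\tilde g$, where $\tilde r,\tilde g$ are analytic in $(t,x)$ and are nonzero functions at $t=0$. We have $a\ge1$ because $\theta_0\in\mathcal H^*$. The inequalities (3) are homogeneous in $g$, so as $t\downarrow0$,
$$|\langle\tilde g,r\rangle|\asymp t^a,\qquad|\langle\tilde g,\nabla r\rangle|=o(t^{a-a/B}).\tag{4}$$

**Step 2. The integral is replaced by derivatives at one input.** Apply Lemma A.1 to $r(\theta(t))$ and the functions $\partial_{\theta_i}r(\theta(t))$. Define the fixed linear map
$$Jv=(\partial^{\alpha_i}v(x_0))_{i\le m}.$$
By Lemma A.1(ii), the equations
$$\ell(t)\cdot Je_j(t,\cdot)=\langle\tilde g(t,\cdot),e_j(t,\cdot)\rangle\qquad(j=1,\dots,m)$$
have a solution $\ell(t)\in\mathbb R^m$ that is analytic at $t=0$. By Lemma A.1(i), for small $t>0$,
$$\ell(t)\cdot Jv=\langle\tilde g(t,\cdot),v\rangle\qquad\text{for all }v\in V(\theta(t)).\tag{5}$$

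**Step 3. These derivatives are polynomials.** Both activations satisfy $\phi'=\chi(\phi)>0$, where $\chi(z)=z-z^2$ or $\chi(z)=1-z^2$. Treat $w,x,z$ as independent variables. Define derivations $D_i$ of $\mathbb R[w,x,z]$ by $D_iw_j=0$, $D_ix_j=\delta_{ij}$ and, in the order of the gates,
$$D_iz_v=\begin{cases}D_io\pm D_io'&\text{if gate }v\text{ is }o\pm o',\\ o\,D_io'+o'D_io&\text{if gate }v\text{ is }oo',\\ \chi(z_v)\,D_io&\text{if gate }v\text{ is }\phi(o+b_v).\end{cases}$$
By the chain rule, $\partial_x^\alpha h$ is the polynomial $D^\alpha z_S$ evaluated at the actual gate values. The biases do not appear in this polynomial.

By induction, $\deg D_iz_v\le2v$. So each $D_i$ raises degrees by at most $2S-1$. For $|\alpha|\le P\le2S$ this gives
$$\deg D^\alpha z_S\le1+2S(2S-1)\le4S^2-1.$$
Set $x=x_0$, and let $z(\theta)$ be the vector of gate values at this input. The derivatives of the target at $x_0$ are constants. We obtain a polynomial map $Q$ of degree at most $4S^2-1$ such that
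$$Jr(\theta)=Q(w,z(\theta))\qquad\text{for all }\theta.$$

Split $z=(T,Y)$ into neuron values $T$ and arithmetic values $Y$. For each arithmetic gate, let $q_v(w,z)$ be $z_v$ minus the expression that defines it, with $x=x_0$. Then $\deg q_v\le2$ and $q_v(w,z(\theta))=0$. Two matrices are invertible.

- The matrix $\partial q/\partial Y$ is triangular with ones on the diagonal.
- The Jacobian $A(\theta)$ of the map $(w,b)\mapsto(w,T(\theta))$ is triangular. Its diagonal entries are ones and values of $\phi'$, because each neuron has its own bias.

**Step 4. One polynomial gives a contradiction.** Introduce a multiplier $\pi_v$ for each arithmetic gate, and set
$$G(w,z,\pi,\ell)=\ell\cdot Q(w,z)+\pi\cdot q(w,z).$$
This polynomial has degree at most $4S^2$. Its number of variables is at most $2S+S+S+(2S+1)=6S+1$. Since $4S^2(12S^2-3)^{6S}\le B$, fact (F1) applies with our value of $B$.

Along the curve, take $z=z(\theta(t))$ and $\ell=\ell(t)$. Define $\pi(t)$ by the linear system $\nabla_YG=0$. Because $\partial q/\partial Y$ is invertible everywhere, $\pi(t)$ is analytic at $t=0$. Let $\zeta(t)=(w(t),z(\theta(t)),\pi(t),\ell(t))$.

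By (4) and (5),
$$|G(\zeta(t))|=|\langle\tilde g,r\rangle|\asymp t^a.$$
In particular $G(\zeta(0))=0$. Three blocks of the gradient at $\zeta(t)$ are
$$\nabla_YG=0,\qquad\nabla_\pi G=q=0,\qquad\nabla_\ell G=Jr=t^aJ\tilde r=O(t^a).$$
For the remaining block, hold $\pi=\pi(t)$ and $\ell=\ell(t)$ fixed. The identity $G(w,z(\theta),\pi,\ell)=\ell\cdot Jr(\theta)$ holds for all $\theta$. Differentiate it at $\theta(t)$, and use $\nabla_YG=0$ and (5):
$$A(\theta(t))^\top\nabla_{(w,T)}G=\langle\tilde g,\nabla r\rangle.$$
The inverse of $A(\theta(t))$ stays bounded as $t\to0$. By (4), all four blocks are $o(t^{a-a/B})$. Therefore
$$|\nabla G(\zeta(t))|=o\big(|G(\zeta(t))|^{1-1/B}\big),$$
which contradicts (F1) at $\zeta(0)$. ∎

### A.3 The proof of Theorem 6.1

Every parameter derivative of $h$ is a polynomial in the weights, inputs and gate values. Each gate value grows at most polynomially in $x$, locally uniformly in $\theta$. Thus $f_\mu$ is smooth, and Lemma A.2 applies to both $r(\theta)$ and $g(\theta,c)$.

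Apply part (i) to $g$ with $|c|\le1$, and part (ii) to $r$. By homogeneity in $c$, on any compact set of parameters,
$$\|v\|_\mu\le C_1\|v\|\quad(v\in V(\theta)),\qquad\|r(\theta)\|_\mu\ge c_1\|r(\theta)\|.$$
In case (b), exhaust $\mathbb R^P$ by countably many balls to obtain a single event of probability one. In both cases the zero set of $f_\mu$ is $\mathcal H^*$.

**Step 1. The gradient inequality.** Near a point of $\mathcal H^*$, take $\eta$ from Lemma 6.1 with $\varepsilon=c_1/(2C_1)$. Then $\|\eta\cdot\nabla r-r\|_\mu\le\frac12\|r\|_\mu$, so
$$\eta\cdot\nabla f_\mu=\int r\,(\eta\cdot\nabla r)\,d\mu\ge\tfrac12\|r\|_\mu^2=f_\mu.$$
Also $|\eta|\le Cf_\mu^{1/\nu_S}$. This proves (1) near that point.

Finitely many such open neighborhoods cover $\mathcal K\cap\mathcal H^*$. On the rest of $\mathcal K$ the risk has a positive lower bound, and we choose $f_0$ below it.

**Step 2. Inequality (1) implies (2), for any exponent $\nu$.** This implication is standard. Put $\Psi=f_\mu^{1/\nu}$, and apply (1) on the closed unit neighborhood of $\mathcal K$. There is $\lambda>0$ such that $|\nabla\Psi|\ge2\lambda$ at all its points with $0<f_\mu\le f_0$.

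Let $\theta\in\mathcal K$ satisfy $f_\mu(\theta)\le f_0$ and $\Psi(\theta)\le\lambda$. Let $\theta'$ minimize $\Psi(\theta')+\lambda|\theta'-\theta|$ over $\mathbb R^P$. Then
$$|\theta'-\theta|\le\Psi(\theta)/\lambda\le1,\qquad f_\mu(\theta')\le f_0.$$
If $f_\mu(\theta')>0$, minimality gives $|\nabla\Psi(\theta')|\le\lambda$, a contradiction. So $\theta'\in\mathcal H^*$ and $\operatorname{dist}(\theta,\mathcal H^*)\le\Psi(\theta)/\lambda$.

At the other points of $\mathcal K$, the risk is bounded below and the distance is bounded above. This proves (2). ∎

### A.4 The proof of Theorem 6.2

By Step 2 of Appendix A.3, it suffices to treat (2).

**Part (a).** Chains of equations $w_{i+1}=w_i^k$ are the classical source of large exponents (see Kollár, 1999). Computing $k$ such powers by repeated squaring takes order $k\log k$ gates. We enforce the chain through a single identity in $x$. A similar saving appears in randomized algebraic tests (Bürgisser et al., 1993).

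The parameters are $u_1,\dots,u_k$ and the $k$ coefficients of a polynomial $c(x)$ of degree less than $k$. In this part, put $w_i=u_i^2$ and $w_{k+1}=0$. Define the polynomial
$$h(\theta;x)=\prod_{j=1}^k(x-w_j)\left[c(x)+\sum_{i=1}^k\frac{x^k-w_{i+1}}{x-w_i}\right].\tag{6}$$

*Size.* We have $h=A_k$, where $A_0=c(x)$, $B_0=1$ and
$$A_i=A_{i-1}(x-w_i)+B_{i-1}(x^k-w_{i+1}),\qquad B_i=B_{i-1}(x-w_i).$$
The squares take $k$ gates, $x^k$ takes at most $k$, and $c(x)$ takes at most $2k$ by Horner's rule. The recursion takes at most $6k$. The total is at most $10k$.

*Exact fits.* Let $\theta^*$ have $u=0$ and $c(x)=-kx^{k-1}$, so that the target is zero. We claim that every $\theta\in\mathcal H^*$ with $\max_iw_i<1/k$ has $u=0$.

Otherwise, let $\omega$ be the smallest positive value among the $w_i$, and let $I=\{i\le k:w_i=\omega\}$. The bracket in (6) is the zero rational function, so its residue at $\omega$ vanishes:
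$$\sum_{i\in I}w_{i+1}=|I|\,\omega^k.$$
The left side is either zero or at least $\omega$. The right side is positive and at most $k\omega^2<\omega$. This contradiction proves the claim.

*A nearly exact fit.* Take
$$u_i=t^{k^{i-1}},\qquad c(x)=-\sum_{i=1}^k\frac{x^k-w_i^k}{x-w_i}.$$
This curve $\theta(t)$ tends to $\theta^*$ as $t\downarrow0$. Since $w_{i+1}=w_i^k$ for $i<k$, the bracket in (6) equals $w_k^k/(x-w_k)$. Hence
$$h(\theta(t);x)=t^{2k^k}\prod_{j<k}(x-w_j),\qquad f_\mu(\theta(t))=O(t^{4k^k}).$$
By the claim, $\operatorname{dist}(\theta(t),\mathcal H^*)\ge u_1=t$ for small $t$. So (2) requires $\nu\ge4k^k$.

**Part (b).** For $0<t\le1$, let $\theta_t$ have zero biases and weights
$$W_1=\begin{pmatrix}t\\2t\end{pmatrix},\qquad W_l=\begin{pmatrix}1&-\frac12\\2&-1\end{pmatrix}\ \ (2\le l\le L),\qquad W_{L+1}=\begin{pmatrix}1&-\frac12\end{pmatrix}.$$
Then $|\theta_t|\le3\sqrt L$. The output is the $L$-fold iterate of
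$$\psi(z)=\tanh z-\tfrac12\tanh2z=\frac{\tanh^3z}{1+\tanh^2z},$$
evaluated at $tx$. Since $|\psi(z)|\le\min\{|z|^3,\frac12\}$,
$$|h(\theta_t;x)|\le\min\left\{|tx|^{3^L},\ 2^{-3^{L-1}}\right\}.\tag{7}$$

**Lemma A.3.** *If $|\theta-\theta_t|\le t/4$, then every parameter of this architecture that computes $h(\theta;\cdot)$ has all its weights nonzero.*

*Proof.* All weights of $\theta$ are nonzero. In each hidden layer, the first entries of the two rows differ in absolute value. So $\theta$ is regular, with $2L$ neurons.

Let $\theta'$ compute the same function. If $\theta'$ is not regular, we can delete an unused neuron, absorb a constant neuron into the next biases, or merge two neurons. Repeating this gives a regular network with the same function and fewer than $2L$ neurons, contrary to (F4). So $\theta'$ is regular. By (F4), it differs from $\theta$ only by permutations and signs. ∎

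The zero function is computed with zero weights. Lemma A.3 therefore gives $\operatorname{dist}(\theta_t,\mathcal H^*)\ge t/4$, while (7) gives $f_\mu(\theta_t)=O(t^{2\cdot3^L})$. So (2) requires $\nu\ge2\cdot3^L$. ∎

### A.5 The proofs of Theorems 6.3–6.5

**Lemma A.4.** *Under Assumption 3.1, for $N\ge2$, the following hold with probability at least $1-1/N$. The function $f_N$ is $C\log N$-Lipschitz on $\Theta$, and*
$$f_N(\theta)-f_N(\theta^*)\ge\tfrac12f(\theta)-C\frac{\log N}N\qquad(\theta\in\Theta).$$
*The constant $C$ depends only on the architecture, $R$ and $\tau$.*

*Proof.* On $\Theta$ we have $|h|\le C$ and $|\nabla_\theta h|\le C(1+|x|)$. So $f$ is $C$-Lipschitz. With probability at least $1-1/(2N)$, all $|x_i|$ and $|\xi_i|$ are at most $C\sqrt{\log N}$. This gives the Lipschitz bound for $f_N$.

For fixed $\theta$, the difference $f_N(\theta)-f_N(\theta^*)$ is an average of independent copies of $Z=\frac12r(\theta)(x)^2-\xi\,r(\theta)(x)$. We have $\mathbb EZ=f(\theta)$ and $\mathbb E|Z|^j\le j!\,C^jf(\theta)$ for $j\ge2$. By Bernstein's inequality, the average is at least $\frac12f(\theta)-Cu/N$ with probability at least $1-e^{-u}$.

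Take a union bound over a $1/N$-net of $\Theta$ with at most $(CN)^P$ points, using $u=C'\log N$. The Lipschitz bounds extend the inequality to $\Theta$. ∎

The next two proofs work on this event. They also use *truncation*: set some entries to zero, or set a tail of the singular values in each layer to zero. Truncation stays in $\Theta$ and leaves the other magnitudes unchanged. It moves the parameter by at most the sum of the removed magnitudes.

**Proof of Theorem 6.3.** Lemma A.4 gives $f(\widehat\theta)\le C\log N/N$. By Theorem 6.1, for large $N$,
$$|\widehat\theta-\theta^\circ|\le C(\log N/N)^{1/\nu_S}\le a_N.$$
Compare the second-stage criterion at $\widetilde\theta$ and at $\widehat\theta$. Since $f_N(\widetilde\theta)\ge f_N(\widehat\theta)$, we get $|\widetilde\theta-\widehat\theta|^2\le\gamma_NP$. Hence $|\widetilde\theta-\theta^\circ|\le\delta_N$, which also gives the first inclusion.

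If $i\notin p(\theta^\circ)$, then $\sigma_i(\widehat\theta)\le a_N$. The penalty coefficient of $\sigma_i(\theta)$ is thus at least $\gamma_N/(2a_N)=\frac12N^{1/(4\nu_S)}$. For large $N$ this exceeds $C\log N+4R$, a Lipschitz constant for the smooth part of the criterion. If any of these magnitudes of $\widetilde\theta$ were nonzero, truncating all of them would strictly lower the criterion. So $p(\widetilde\theta)\subset p(\theta^\circ)$. ∎

**Proof of Theorem 6.4.**

*Step 1. Small lossy patterns have large risk.* Let $p$ be lossy with $|p|\le s$, and put $p^*=p(\theta^*)$. We claim that
$$f(\theta)\ge c\,\Delta(\theta^*)^\nu\qquad(\theta\in\mathcal M_p\cap\Theta),\tag{8}$$
where $c>0$ depends only on the architecture and $R$.

In the sparse case, parametrize $\mathcal M_p$ by the weights in $p$ and the biases. Each weight needs one product and at most one sum. Only neurons with an outgoing weight in $p$ are needed, and the output bias needs one more gate. This gives a network of size at most $3s+1$.

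In the low-rank case, write $W_l=U_lV_l^\top$, with as many columns as $p$ prescribes. The matrix-vector products need at most $4Ks$ gates. A hidden layer is needed only if the next prescribed rank is positive, so at most $Ks$ neurons are needed. The size is at most $5Ks+1$. By the singular value decomposition, parameters in $\Theta$ have factors in a fixed bounded set.

The same counts hold for $p^*$. Thus $h(\theta_1;x)-h(\theta_2;x)$, with $\theta_1\in\mathcal M_{p^*}$ and $\theta_2\in\mathcal M_p$, is a network of size at most $6s+3$ or $10Ks+3$. It computes zero when all its parameters vanish. Its risk for the zero target, at the pair $(\theta^*,\theta)$, equals $f(\theta)$.

Apply Theorem 6.1 to this difference network, leaving unused parameters unchanged. The parametrizations are Lipschitz on bounded sets. So (2) provides $\theta_1\in\mathcal M_{p^*}$ and $\theta_2\in\mathcal M_p$ that compute the same function and satisfy
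$$|\theta_1-\theta^*|+|\theta_2-\theta|\le Cf(\theta)^{1/\nu}.$$
There are finitely many pairs of patterns, so $C$ depends only on the architecture and $R$.

Suppose the right side is less than $\Delta(\theta^*)\le1$. Then $\theta_2\in\Theta^+$, so $\theta_1\in\mathcal L$. But $|\theta_1-\theta^*|<\Delta(\theta^*)$, contrary to the definition of the margin. This proves (8).

*Step 2. The output has a small pattern and small risk.* Put $\gamma=(\log N)^2/N$. A magnitude $\sigma\le N^{-2}$ contributes at least $\frac12\gamma N^2\sigma$ to the penalty. For large $N$, the slope $\frac12\gamma N^2$ exceeds the Lipschitz constant of $f_N$. By truncation, $\widetilde\theta$ has no magnitude in $(0,N^{-2}]$.

Every nonzero magnitude of $\widetilde\theta$ therefore contributes at least $\gamma(1-1/N)$. The penalty at $\theta^*$ is at most $\gamma s$. Optimality and Lemma A.4 give
$$\tfrac12f(\widetilde\theta)+\gamma\left(1-\frac1N\right)|p(\widetilde\theta)|\le\gamma\left(s+\frac C{\log N}\right).$$
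For $N\ge N_0$, it follows that $|p(\widetilde\theta)|\le s$ and $f(\widetilde\theta)\le2(P+1)\gamma$. The sample size condition makes this smaller than the bound in (8). Hence $p(\widetilde\theta)$ is lossless. ∎

**Proof of Theorem 6.5.** Put $t=4\Delta$, and compare the targets $0$ and $\theta_t$ from Appendix A.4. Both lie in $\Theta$.

The target $0$ has margin $1$, and its only acceptable output is the empty pattern.

For the target $\theta_t$, every lossy pattern forces some weight to be zero. In the sparse case this holds because the full support is lossless. In the low-rank case it holds because all matrices of $\theta_t$ have rank one, so a lossy pattern must prescribe rank zero somewhere. By Lemma A.3, $\theta_t$ has margin at least $t/4=\Delta$, and the empty pattern is lossy.

The estimator therefore distinguishes the two data distributions, so their total variation distance is at least $1/3$. Their Kullback–Leibler divergence is $N\,\mathbb E[h(\theta_t;x)^2]/(2\tau^2)$. By Pinsker's inequality it is at least $2/9$, and so
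$$N\ge\frac{4\tau^2}{9\,\mathbb E[h(\theta_t;x)^2]}.$$
The two bounds in (7) give the result, with $c_L^{-1}=\mathbb E[(4x)^{2\cdot3^L}]$. ∎
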